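# The Rate of Approximation by Measures of Concordance of Finite Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a bivariate measure of concordance can be approximated, uniformly over all copulas, by measures of concordance of degree at most $n$. For every measure that is Lipschitz in an $L^p$ distance between copulas, $1\le p<\infty$, the error is $O((\log n)^2/n)$. We construct one measure of concordance, Lipschitz for every $p>1$, whose distance from all functionals of degree at most $n$ is at least a constant multiple of $(\log n)^2/n$. The rate is therefore exact for $1<p<\infty$, and the rate $1/n$ of Jackson's theorem is unattainable. For measures that are Lipschitz in the uniform distance, we determine the worst-case rate up to a factor $\sqrt{\log n}$. We also show that measures of finite degree are dense among all measures of concordance.

*MSC classification:* 62H20; 62H05; 41A25; 41A29.

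*Keywords:* copula; degree; Jackson's theorem; measure of concordance; monotone approximation.

## 1 Introduction

In the axiomatic framework of Scarsini (1984), a measure of concordance is a normalized continuous functional on copulas that is increasing in the pointwise order and compatible with the symmetries of the square. Its *degree* is at most $n$ if it is a polynomial of degree at most $n$ along every segment of copulas. Spearman's rho has degree one and Kendall's tau has degree two. For background on copulas we refer to Durante and Sempi (2016).

The first two degrees have been characterized. Edwards and Taylor (2009) represent measures of degree one by invariant measures on the square. Examples of degree two appear in Borroni (2019) and Manstavičius (2022). Koike and Tsunekawa (2026) represent all measures of degree at most two by copula-indexed measure fields, and they propose to continue with higher degrees.

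We ask how much of the whole class such a classification can reach at degree $n$. The relevant quantity is
$$
E_n(\kappa)=\inf_{\lambda}\ \sup_{C}\,|\kappa(C)-\lambda(C)|,
$$
where $C$ runs over all copulas and $\lambda$ over all measures of concordance of degree at most $n$. We know of no earlier rate for $E_n$. Lipschitz functions of finitely many variables can be approximated at Jackson's rate $1/n$, with a constant that grows with the dimension (Newman and Shapiro, 1964). On an interval, monotonicity can be preserved at the same rate (Lorentz and Zeller, 1968). Polynomial approximation in Hilbert space is studied by Nemirovskii and Semenov (1973).

Our main result is that, for $1<p<\infty$ and every sufficiently large fixed $L$,
$$
\sup\Big\{E_n(\kappa):\ |\kappa(C)-\kappa(D)|\le L\|C-D\|_p\ \text{ for all }C,D\Big\}\ \asymp\ \frac{(\log n)^2}{n}.\tag{1}
$$
A single measure of concordance realizes the lower bound for all $n$ and all these $p$. The lower bound holds even against approximants that satisfy none of the axioms, so imposing the axioms costs only a constant factor in the worst case. For $p=\infty$ we prove the same lower bound and the upper bound $(\log n)^{5/2}/n$. We do not close this gap.

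Both bounds use the $k^2$ pairs of horizontal and vertical scales of a copula, where $k\asymp\log n$. For the upper bound, we add Gaussian noise to the Haar coefficients of the copula. This preserves the order, and noise of size $k/n$ makes any bounded continuous functional almost a polynomial of degree $n$. Such noise moves the copula by about $k^2/n$. For the lower bound, we use a code spread over all scales to construct two families of copulas at distance at least of order $k^2/n$ that functionals of degree $n$ cannot distinguish on average.

Several tools come from other fields. Noise on Haar coefficients is used in differential privacy (Xiao et al., 2011). Our passage to a polynomial is modelled on quantum mean estimation (Heinrich, 2002; Jordan, 2005; Cornelissen et al., 2022), read through the polynomial method of Beals et al. (2001). The closest of these works, Cornelissen et al. (2022), estimates a mean vector with near-optimal error, up to logarithmic factors and with no order constraint. The lower bound follows the duality between polynomial approximation and moment matching; see Wu and Yang (2016). Further sources are indicated in the proofs.

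Section 2 fixes the notation. Section 3 presents the smoothing and the upper bounds, and Section 4 constructs the extremal measure. Section 5 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries

Write $\mathcal C$ for the set of bivariate copulas, $\mu_C$ for the probability measure of $C\in\mathcal C$, and $\preceq$ for the pointwise order. As usual, $M(u,v)=\min\{u,v\}$, $\Pi(u,v)=uv$, and $\rho(C)=12\int(C-\Pi)$ is Spearman's rho. Unmarked integrals and the norms $\|\cdot\|_p$ of functions refer to Lebesgue measure. For a functional $P$, put $\|P\|_{\mathcal C}=\sup_C|P(C)|$. The letters $c,c',\dots$ denote positive absolute constants that may change from line to line, and $c_p$ may depend on $p$.

The symmetry group $\mathcal D_4$ of the square acts by $\mu_{C^\gamma}=\gamma_\#\mu_C$. Let $\varepsilon:\mathcal D_4\to\{\pm1\}$ be the character equal to $1$ at the transposition and to $-1$ at $\sigma_1(u,v)=(1-u,v)$. Then
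$$
C^\gamma-\Pi=\varepsilon(\gamma)\,(C-\Pi)\circ\gamma^{-1}.\tag{2}
$$

**Definition 2.1 (Measure of concordance).** A *measure of concordance* is a $\preceq$-monotone functional $\kappa:\mathcal C\to\mathbb R$, continuous under uniform convergence, with $\kappa(M)=1$ and $\kappa(C^\gamma)=\varepsilon(\gamma)\kappa(C)$ for all $C$ and $\gamma$.

Such a functional satisfies $\kappa(\Pi)=0$ and $|\kappa|\le1$. For any functional $P$, the signed average
$$
\mathsf AP(C)=\frac18\sum_{\gamma\in\mathcal D_4}\varepsilon(\gamma)P(C^\gamma)
$$
has the required symmetry. By (2), it is monotone if $P$ is.

**Definition 2.2 (Degree).** A functional $P$ has *degree at most $n$* if $t\mapsto P((1-t)C+tD)$ is a polynomial of degree at most $n$ on $[0,1]$ for all $C,D\in\mathcal C$.

**Definition 2.3 (Regularity).** A functional $\kappa$ is *$L^p$-Lipschitz with constant $L$* if $|\kappa(C)-\kappa(D)|\le L\|C-D\|_p$ on $\mathcal C$. Its *modulus of continuity* is $\omega_\kappa(t)=\sup\{|\kappa(C)-\kappa(D)|:\|C-D\|_\infty\le t\}$.

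For a measure of concordance, compactness of $\mathcal C$ gives $\omega_\kappa(t)\to0$ as $t\downarrow0$. Convexity gives $\omega_\kappa(t)\le(1+t/r)\,\omega_\kappa(r)$.

We use four standard facts.

**(F1)** On a finite-dimensional convex set of copulas, a functional of degree at most $n$ is a polynomial of total degree at most $n$. Indeed, on a box in the relative interior it equals its tensor Lagrange interpolant. Restriction to lines bounds the total degree, and the equality extends along segments. This is the argument of Koike and Tsunekawa (2026, Lemma A.1).

**(F2)** Let $q$ be a complex polynomial of degree at most $d$ with $|q|\le1$ on $[-1,1]$. Then $|q'|\le d^2$ on $[-1,1]$. Also $|q(z)|\le|z+\sqrt{z^2-1}|^d$ on $\mathbb C$, with the branch of modulus at least one (DeVore and Lorentz, 1993, Chapter 4). In particular, $|q(\mathrm it)|\le e^{d|t|}$ for real $t$, and $|q(t)|\le(2t)^d$ for $t\ge1$.

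**(F3)** If $G$ is a standard Gaussian vector and $J$ is $b$-Lipschitz in the Euclidean norm, then $\Pr(J(G)>\mathbb EJ(G)+t)\le e^{-t^2/(2b^2)}$ for $t>0$ (Boucheron et al., 2013, Theorem 5.6).

**(F4)** For $q\ge2$, real martingale differences satisfy $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ (Rio, 2009).

## 3 Approximation by measures of degree $n$

### 3.1 Order-preserving smoothing

Adding noise takes us outside $\mathcal C$, so we need a monotone extension of $\kappa$. The following inequalities provide one.

**Lemma 3.1 (One-sided continuity).** Let $\kappa$ be a measure of concordance and let $C,D\in\mathcal C$.

(i) If $\kappa$ is $L^p$-Lipschitz with constant $L$, then $\kappa(C)-\kappa(D)\le L\|(C-D)^+\|_p$.

(ii) In all cases, $\kappa(C)-\kappa(D)\le2\,\omega_\kappa\big(4\|(C-D)^+\|_\infty\big)$.

Fix $k\ge2$ and $m=2^k$. Let $\Xi f$ be the piecewise bilinear interpolant of $f$ on the grid of mesh $1/m$. The map $\Xi$ preserves the order. For a copula $C$, the function $\Xi C$ is its checkerboard approximation, and $\|\Xi C-C\|_\infty\le2/m$.

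Let $\mathcal H$ be the set of half-open dyadic rectangles $R=I\times J\subset[0,1)^2$ with $|I|=2^{-i}$, $|J|=2^{-j}$ and $0\le i,j<k$. Every point of $[0,1)^2$ lies in $k^2$ of them. Let $h_I$ be $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put
$$
h_R=h_I\otimes h_J,\qquad T_R(u,v)=\frac1{|R|}\int_0^u\!\!\int_0^vh_R,\qquad x_R(C)=\int h_R\,\mathrm d\mu_C .
$$
The function $T_R$ vanishes outside $R$, and $0\le T_R\le1/4$. Since the margins are uniform, the Haar expansion of the density of $\Xi C$ gives
$$
\Xi C=\Pi+\sum_{R\in\mathcal H}x_R(C)\,T_R.\tag{3}
$$
Our noise is $Z=\sum_{R\in\mathcal H}G_RT_R$, with independent standard Gaussian variables $G_R$.

**Proposition 3.2 (Smoothed functionals are almost polynomials).** There are absolute constants $c_0,n_0$ with the following property. Let $n\ge n_0$, $k=\lceil\log_2n\rceil$ and $\delta=c_0k/n$. Let $F$ be a continuous map from the continuous functions on $[0,1]^2$ into $[-1,1]$. Then there is a real polynomial $P$ of degree at most $n$ in the interior grid values of $C$ such that
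$$
\big|P(C)-\mathbb E\,F(\Xi C+\delta Z)\big|\le n^{-20},\qquad C\in\mathcal C.
$$

The error is small enough that, for monotone $F$, a negligible correction makes $P$ exactly monotone.

### 3.2 The approximation theorem

**Theorem 3.3 (Upper bounds).** Let $\kappa$ be a measure of concordance and let $n\ge2$.

(i) If $1\le p<\infty$ and $\kappa$ is $L^p$-Lipschitz with constant $L$, then
$$E_n(\kappa)\le c_p\,L\,\frac{(\log n)^2}{n}.$$

(ii) Without any Lipschitz assumption,
$$E_n(\kappa)\le c\,\omega_\kappa\!\left(\frac{(\log n)^{5/2}}{n}\right).$$

In particular, every measure of concordance is a uniform limit of measures of concordance of finite degree.

**Remark 3.4 (Other reference measures).** The proof of (i) is unchanged if $\|\cdot\|_p$ is taken with respect to any Borel probability measure on the square. Thus (i) also covers every measure of concordance that is a Lipschitz function of Spearman's rho, Gini's gamma and Blomqvist's beta.

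## 4 Construction of a measure attaining the rate

To treat all $p>1$ together, we use the norm
$$
\|f\|_*=\sup\Big\{\int|fw|:\ \|w\|_q\le q\ \text{ for all }1\le q<\infty\Big\}.
$$
It is increasing in $|f|$. Moreover, $\|f\|_1\le\|f\|_*\le p'\|f\|_p$ for $1<p\le\infty$, where $p'$ is the conjugate exponent.

**Proposition 4.1 (Separated families with nearly equal moments).** For every sufficiently large $n$, there are finitely supported non-negative measures $\Lambda_n^+,\Lambda_n^-$ on $\mathcal C$, with $\Lambda_n^+(\mathcal C)=1$, that have the following properties.

(i) Every bounded functional $P$ of degree at most $n$ satisfies $\left|\int P\,\mathrm d(\Lambda_n^+-\Lambda_n^-)\right|\le\|P\|_{\mathcal C}/n$.

(ii) If $C\in\operatorname{supp}\Lambda_n^+$ and $D\in\operatorname{supp}\Lambda_n^-$, then $\|C-D\|_*\ge c(\log n)^2/n$.

(iii) Every $C$ in either support satisfies $\int(C-\Pi)=0$.

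We place the families for $n=2^j$ at different values of Spearman's rho. For a sufficiently large $j_0$, put
$$
A_j(C)=\frac12C+\frac12\Big\{\Big(1-\frac1j\Big)\Pi+\frac1jM\Big\},\qquad
\mathcal X=\bigcup_{j\ge j_0}A_j\big(\operatorname{supp}\Lambda_{2^j}^-\big).
$$
The distance to $\mathcal X$ is hard to approximate, but it need not be monotone. We therefore read the positive and the negative part of a difference on two separate squares. Let $a_1,a_2$ be the coordinatewise increasing similarities from $[0,1]^2$ onto
$$
B_1=[\tfrac14,\tfrac38]\times[0,\tfrac18],\qquad B_2=[\tfrac38,\tfrac12]\times[0,\tfrac18].
$$
For $K\in\mathcal C$, put $K_1=64(K-\Pi)\circ a_1$ and $K_2=64(K-\Pi)\circ a_2\circ\sigma_1$. Define
$$
F_*(K)=\inf_{D\in\mathcal X}\big\|(K_1-D+\Pi)^++(K_2+D-\Pi)^+\big\|_*,
\qquad
\kappa_*=\frac{\rho+\mathsf AF_*}{1+\mathsf AF_*(M)}.
$$

**Theorem 4.2 (Lower bound).** The functional $\kappa_*$ is a measure of concordance, and it is $L^p$-Lipschitz for every $1<p\le\infty$. For every $n\ge2$ and every functional $P$ of degree at most $n$,
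$$
\|\kappa_*-P\|_{\mathcal C}\ge c\,\frac{(\log n)^2}{n}.
$$

Together with Theorem 3.3, this gives the result announced in the introduction.

**Corollary 4.3 (Exact rate).** We have $E_n(\kappa_*)\asymp(\log n)^2/n$. Let $1<p\le\infty$, and let $L$ be at least the $L^p$-Lipschitz constant of $\kappa_*$. If $p<\infty$, then (1) holds, with constants depending on $p$ and $L$. If $p=\infty$, the supremum in (1) lies between $c(\log n)^2/n$ and $c'L(\log n)^{5/2}/n$.

## 5 Conclusion

Measures of finite degree are dense among all measures of concordance. For $L^p$-Lipschitz measures with $1<p<\infty$, the degree needed for accuracy $\eta$ has worst-case order $\eta^{-1}\log^2(1/\eta)$.

The two endpoints remain open. For $p=\infty$, the power of the logarithm lies between $2$ and $5/2$. For $p=1$, the upper bound holds, but we have not shown that it is sharp. The corresponding question for multivariate measures of concordance is also untouched here.

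# Appendices

Throughout, $g_s$ is the density of the centred Gaussian law with covariance $s^2\,\mathrm{Id}$ on the Euclidean space at hand. For vectors, $|\cdot|$ is the Euclidean norm.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

(i) Fix a grid and $\eta\in(0,1)$. Put
$$
C'=(1-\eta)\Xi C+\eta\Pi,\qquad D'=(1-\eta)\Xi D+\eta\Pi,\qquad f=(1-\eta)\,\Xi\big((C-D)^+\big).
$$
Then $f\ge C'-D'$, and $f$ is piecewise bilinear and vanishes on the boundary of the square. The copulas $D_j=D'+(j/J)(C'-D')$, $0\le j\le J$, have densities at least $\eta$. Hence all $D_j+f/J$ are copulas when $J$ is large. Since $D_{j+1}\preceq D_j+f/J$,
$$
\kappa(D_{j+1})-\kappa(D_j)\le L\|f\|_p/J.
$$
Summing gives $\kappa(C')-\kappa(D')\le L\|f\|_p$. Now let $\eta$ and the mesh tend to zero.

(ii) Let $t=\|(C-D)^+\|_\infty$. We may assume $t>0$. Put $b=t/(1+2t)$, so that $(1-2b)t=b$.

Define $C'$ by placing a scaled copy of $\mu_C$, of mass $1-2b$, on $[b,1-b]^2$, and spreading the remaining mass uniformly on the antidiagonal outside this square. Define $D'$ in the same way from $\mu_D$ and the main diagonal. Both are copulas.

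Outside the central square, $D'=M$. Inside it, in rescaled coordinates, $C'=(1-2b)C$ and $D'=b+(1-2b)D$. Thus $C'\preceq D'$.

The rescaling moves each coordinate by at most $b$, and the remaining mass is $2b$. Therefore $\|C'-C\|_\infty$ and $\|D'-D\|_\infty$ are at most $4b\le4t$. The claim follows from $\kappa(C')\le\kappa(D')$. ∎

### A.2 Proof of Proposition 3.2

We begin with an elementary form of bounded local Taylor approximation; compare Gilyén et al. (2019).

**Lemma A.1 (Exponentials near an endpoint).** Let $r,d\ge1$ be integers, and let $B$ be real with $|B|\le r^2d/22$. There is a complex polynomial $q$ of degree at most $2rd$ such that
$$
|q(y)|\le1+2^{-d}\quad(0\le y\le1),\qquad |q(y)-e^{\mathrm iBy}|\le2^{1-d}\quad\Big(0\le y\le\frac1{8r^2}\Big).
$$

*Proof.* The identity
$$
a(\sin^2t)=\Big(\frac{\sin rt}{r\sin t}\Big)^2=1-\frac2{r^2}\sum_{j,l=1}^r\sin^2((j-l)t)
$$
defines a polynomial $a$ of degree $r-1$. On $[0,1]$ we have $0\le a\le1$ and $r^2y\,a(y)\le1$. We also have $1-a(y)\le r^2y$, because $|\sin jt|\le|j||\sin t|$ and $\sum_{j,l}(j-l)^2\le r^4/6$. Put
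$$
\chi=\sum_{j=d}^{2d}\binom{2d}ja^j(1-a)^{2d-j}.
$$
On $[0,1]$, it satisfies $0\le\chi\le1$, $\chi\le(4a)^d$ and $1-\chi\le(4(1-a))^d$.

Let $T$ be the Taylor polynomial of $e^{\mathrm iBy}$ at $0$ of degree $d-1$. For $y\ge0$,
$$
|T(y)-e^{\mathrm iBy}|\le(e|B|y/d)^d\le(r^2y/8)^d.
$$
Hence $\chi\,|T-e^{\mathrm iBy}|\le2^{-d}$ on $[0,1]$. Also $1-\chi\le2^{-d}$ for $0\le y\le1/(8r^2)$. Take $q=\chi T$. ∎

*Proof of Proposition 3.2.* Put $s=1/(2\delta)$ and $A=2sk=n/c_0$. For $\xi\in\mathbb R^{\mathcal H}$, let $X_\xi=\sum_R\xi_Rh_R$, so that $\xi\cdot x(C)=\int X_\xi\,\mathrm d\mu_C$.

*Step 1: a polynomial substitute for $e^{-\mathrm i\xi\cdot x(C)}$.* If $\|X_\xi\|_\infty>kA$, put $q_\xi=0$. Otherwise, for $0\le\ell\le\lceil\log_2k\rceil$, define
$$
U_0^\pm=\{0<\pm X_\xi\le A\},\qquad U_\ell^\pm=\{2^{\ell-1}A<\pm X_\xi\le2^\ell A\}\quad(\ell\ge1),
$$
$$
\beta_\ell=2^{\ell+7}A,\qquad y_\ell^\pm(C)=\frac1{\beta_\ell}\int_{U_\ell^\pm}|X_\xi|\,\mathrm d\mu_C\in[0,1].
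$$
Each $y_\ell^\pm$ is affine in the grid values of $C$, and $\xi\cdot x(C)=\sum_\ell\beta_\ell(y_\ell^+-y_\ell^-)$.

Let $q_\ell^\pm$ be given by Lemma A.1 with $B=\mp\beta_\ell$, $r=4^\ell$ and $d=\lceil22\beta_\ell16^{-\ell}\rceil+k^2$. Put
$$
q_\xi(C)=\prod_{\ell,\pm}q_\ell^\pm\big(y_\ell^\pm(C)\big).
$$
This is a polynomial in the grid values whose coefficients are bounded Borel functions of $\xi$. Its degree is at most
$$
c\sum_\ell\big(2^{-\ell}A+4^\ell k^2\big)\le c_1(A+k^4),
$$
where $c_1$ is absolute and independent of $c_0$. We choose $c_0=4c_1$, so the degree is at most $n/2$ for large $n$.

There are at most $2k$ factors, each bounded by $1+2^{-k^2}$. Thus $|q_\xi|\le2$ on $\mathcal C$. Suppose now that
$$
\|X_\xi\|_\infty\le kA\qquad\text{and}\qquad J(\xi):=\|X_\xi\|_{L^4(\mu_C)}\le A.\tag{4}
$$
Then $\mu_C(U_\ell^\pm)\le16^{1-\ell}$, so $y_\ell^\pm(C)\le16^{-\ell}/8$. Lemma A.1 and telescoping of the product give
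$$
|q_\xi(C)-e^{-\mathrm i\xi\cdot x(C)}|\le8k\,2^{-k^2}.
$$

*Step 2: condition (4) holds for most $\xi$.* Fix $C$, and let $\xi$ have density $g_s$. On each of the $m^2$ cells, $X_\xi$ is a centred Gaussian variable with standard deviation $sk=A/2$. Hence the first condition in (4) fails with probability at most $2m^2e^{-2k^2}$. Moreover, $\mathbb EJ(\xi)\le3^{1/4}sk<\tfrac32sk$.

Because the margins are uniform, $\mu_C(R)\le2^{-\max\{i,j\}}$ when $R$ has shape $2^{-i}\times2^{-j}$. Rectangles of one shape are disjoint, so
$$
J(\xi)\le\sum_{i,j\ge0}2^{-\max\{i,j\}/4}\,|\xi|\le c|\xi|.
$$
The seminorm $J$ is therefore $c$-Lipschitz. By (F3), the second condition in (4) fails with probability at most $e^{-c'k^2}$. Together with Step 1, this shows that, for large $n$ and uniformly in $C$,
$$
\int|q_\xi(C)-e^{-\mathrm i\xi\cdot x(C)}|^2g_s(\xi)\,\mathrm d\xi\le e^{-ck^2}.\tag{5}
$$

*Step 3: Plancherel's theorem.* Let $\mathcal F$ be the unitary Fourier transform on $L^2(\mathbb R^{\mathcal H})$. Since $s=1/(2\delta)$,
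$$
\mathcal F^{-1}\big(\xi\mapsto e^{-\mathrm i\xi\cdot x}\sqrt{g_s(\xi)}\,\big)=\sqrt{g_\delta(\cdot-x)}.
$$
Define
$$
\Gamma_C=\mathcal F^{-1}\big(\xi\mapsto q_\xi(C)\sqrt{g_s(\xi)}\,\big),\qquad
P(C)=\int F\Big(\Pi+\sum_Rz_RT_R\Big)|\Gamma_C(z)|^2\,\mathrm dz.
$$
Here $\Gamma_C$ is a polynomial of degree at most $n/2$ in the grid values, with coefficients in $L^2$. So $P$ is a real polynomial of degree at most $n$.

By (3), replacing $|\Gamma_C|^2$ with $g_\delta(\cdot-x(C))$ turns $P(C)$ into $\mathbb EF(\Xi C+\delta Z)$. Since $\|\Gamma_C\|_2\le2$, the Cauchy–Schwarz inequality, Plancherel's theorem and (5) bound the change by
$$
3\,\big\|\Gamma_C-\sqrt{g_\delta(\cdot-x(C))}\big\|_2\le3e^{-ck^2/2}.
$$
This is at most $n^{-20}$ for large $n$. ∎

### A.3 Proof of Theorem 3.3

Put $r_n=(\log n)^2/n$ if $p<\infty$, and $r_n=(\log n)^{5/2}/n$ if $p=\infty$. We show that, for $a,L\ge0$, the inequality
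$$
\kappa(C)-\kappa(D)\le a+L\|(C-D)^+\|_p,\qquad C,D\in\mathcal C,\tag{6}
$$
implies
$$
E_n(\kappa)\le c_p\,(a+Lr_n+1/n).\tag{7}
$$

This proves the theorem. In case (i), Lemma 3.1 gives (6) with $a=0$, and $1=\kappa(M)-\kappa(\Pi)\le L/4$ absorbs the term $1/n$. In case (ii), it gives (6) with $p=\infty$, $a=2\omega_\kappa(r_n)$ and $L=8\omega_\kappa(r_n)/r_n$. Here $1/n$ is absorbed because $1\le\omega_\kappa(1/4)\le(1+1/(4r_n))\,\omega_\kappa(r_n)$.

Since $E_n(\kappa)\le\|\kappa-\rho\|_{\mathcal C}\le2$, it suffices to prove (7) for large $n$. Take $k,\delta$ as in Proposition 3.2, so that $n\le m<2n$.

*Step 1: extension and smoothing.* For a continuous function $f$ on the square, put
$$
F(f)=\min\Big\{1,\ \inf_{D\in\mathcal C}\big(\kappa(D)+L\|(f-D)^+\|_p\big)\Big\}.
$$
This map is monotone, takes values in $[-1,1]$, and is $L$-Lipschitz for $\|\cdot\|_p$. By (6), $\kappa-a\le F\le\kappa$ on $\mathcal C$. The functional $\tilde\kappa(C)=\mathbb EF(\Xi C+\delta Z)$ is monotone.

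At every point, $Z$ has variance at most $k^2$. Thus $\mathbb E\|Z\|_p\le c_pk$ for $p<\infty$. The maximum of $|Z|$ is attained at one of fewer than $4^k$ grid points, so $\mathbb E\|Z\|_\infty\le ck^{3/2}$.

Put $C^\circ=(1-1/n)\,\Xi C+\Pi/n$. Then $\Xi C^\circ=C^\circ$ and $\|C^\circ-C\|_\infty\le3/n$. Consequently,
$$
|\tilde\kappa(C^\circ)-\kappa(C)|\le a+L\big(3/n+\delta\,\mathbb E\|Z\|_p\big)\le a+c_pLr_n.\tag{8}
$$

*Step 2: exact monotonicity.* Let $P$ be the polynomial of Proposition 3.2 for this $F$. For an interior grid point $y$, let $H_y$ be the piecewise bilinear function equal to $1$ at $y$ and to $0$ at all other grid points.

For $|t|\le1$, the function $C^\circ+tH_y/(nm^2)$ is a copula, because every cell has $C^\circ$-mass at least $1/(nm^2)$. Let $\varphi(t)$ be the value of $P$ at this copula. Then $|\varphi|\le2$, and (F2) applied twice gives $|\varphi''|\le2n^4$ on $[-1,1]$. Since $\tilde\kappa$ is monotone,
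$$
-2n^{-20}\le\varphi(t)-\varphi(0)\le t\varphi'(0)+n^4t^2,\qquad0\le t\le1.
$$
Taking $t=n^{-12}$ gives $\varphi'(0)\ge-3n^{-8}$. So every partial derivative of $P$ at $C^\circ$, with respect to a grid value, is at least $-3n^{-8}\cdot nm^2\ge-12n^{-5}$.

It follows that
$$
P_1(C)=P(C^\circ)+12n^{-5}\sum_yC(y)
$$
has non-negative partial derivatives in the grid values at every copula. Integration along segments shows that $P_1$ is monotone. It is continuous and has degree at most $n$. By (8),
$$
\eta:=\|P_1-\kappa\|_{\mathcal C}\le a+c_pLr_n+49n^{-3}.
$$

*Step 3: symmetry and normalization.* If $\eta>1/2$, then $E_n(\kappa)\le2\le4\eta$. Otherwise, put $P_2=\mathsf AP_1$. Since $\mathsf A\kappa=\kappa$, we have $\|P_2-\kappa\|_{\mathcal C}\le\eta$, and so $P_2(M)\ge1/2$. Thus $\lambda=P_2/P_2(M)$ is a measure of concordance of degree at most $n$. Finally,
$$
|\lambda-P_2|=|\lambda|\,|1-P_2(M)|\le\eta,
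$$
so $E_n(\kappa)\le2\eta$. This proves (7). ∎

## B Proofs for Section 4

### B.1 A multiscale family of copulas

Let $\phi$ and $\psi$ be the step functions on $[0,1)$ whose values on the four quarters are
$$
\phi:\ (1,-1,-1,1),\qquad\psi:\ (-\tfrac13,1,-1,\tfrac13).
$$
Both are orthogonal to all affine functions. The primitive $\Phi(u)=\int_0^u\phi$ vanishes at $0$ and $1$ and is affine on each quarter, with averages $\frac18(1,1,-1,-1)$. Hence $\int\Phi=0$ and $\int\psi\Phi=1/24$. For an interval $I$, let $\phi_I,\psi_I,\Phi_I$ be these functions transported to $I$ by the increasing affine change of variable and extended by zero.

For $k\ge1$, let $\mathcal R$ be the set of half-open $4$-adic rectangles $R=I\times J\subset[0,1)^2$ with $|I|=4^{-i}$, $|J|=4^{-j}$ and $0\le i,j<k$. Put $\phi_R=\phi_I\otimes\phi_J$ and $\psi_R=\psi_I\otimes\psi_J$. The $\psi_I$ are pairwise orthogonal, and so are the $\psi_R$.

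The *weight* of a set $B\subset\mathcal R$ is $\operatorname{wt}(B)=\sum_{R\in B}|R|$, so $\operatorname{wt}(\mathcal R)=k^2$. The weight of a vector indexed by $\mathcal R$ is the weight of its support.

For $\theta\in\mathbb R^{\mathcal R}$, put
$$
S_\theta=\sum_R\theta_R\psi_R,\qquad C_\theta(u,v)=\int_0^u\!\!\int_0^v(1+S_\theta),
$$
$$
[\theta]=\max\Big\{\sup_u\|S_\theta(u,\cdot)\|_2,\ \sup_v\|S_\theta(\cdot,v)\|_2\Big\}.
$$
Then $[\theta]\le\|S_\theta\|_\infty\le k^2\|\theta\|_\infty$. The row and column integrals of $S_\theta$ vanish, so $C_\theta$ is a copula whenever $\|\theta\|_\infty\le k^{-2}$. Since $\psi$ is orthogonal to affine functions, $\int(C_\theta-\Pi)=0$.

**Lemma B.1 (Separation).** For all $\theta,\theta'\in\mathbb R^{\mathcal R}$,
$$
\|C_\theta-C_{\theta'}\|_*\ge\frac1{576k}\sum_R|R|^2\,|\theta_R-\theta'_R|.
$$

*Proof.* If $I\subsetneq I'$ are $4$-adic, then $\Phi_{I'}$ is affine on $I$. If $I'\subsetneq I$, then $\psi_I$ is constant on $I'$. Therefore $\int\psi_I\Phi_{I'}$ equals $|I|/24$ for $I=I'$ and vanishes otherwise. The primitive of $\phi_{I'}$ is $|I'|\Phi_{I'}$, so integration by parts in both variables gives
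$$
\int(C_\theta-C_{\theta'})\,\phi_R=\frac{|R|^2(\theta_R-\theta'_R)}{576}.
$$
It remains to check that $w=k^{-1}\sum_Re_R\phi_R$ is admissible in the definition of $\|\cdot\|_*$ for all signs $e_R$.

Let $q\ge2$. The function $b_I=\sum_Je_{I\times J}\phi_J$ is a sum of $k$ martingale differences of modulus one. By (F4), $\|b_I\|_q^2\le(q-1)k$. The $k$ functions
$$
d_i(u,v)=\sum_{|I|=4^{-i}}\phi_I(u)\,b_I(v)
$$
are martingale differences for the filtration generated by $v$ and the $4$-adic intervals in $u$. They satisfy $\|d_i\|_q^2\le(q-1)k$. A second use of (F4) gives $\|w\|_q\le q-1$. For $1\le q<2$, we have $\|w\|_q\le\|w\|_2\le1$. ∎

### B.2 A code spread over all scales

Put $\alpha=1/400$. For a function $f$ on $\mathbb F_2^N$, write $f(x)=\sum_b\hat f(b)(-1)^{b\cdot x}$. The next lemma uses random codes as in Calderbank and Shor (1996), composed in the manner of Sherstov (2013).

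**Lemma B.2 (Weighted code).** There is a function $f:\mathbb F_2^{\mathcal R}\to\{-1,0,1\}$, taking the value $1$, such that

(i) $f(x)f(x')=-1$ implies $\operatorname{wt}(x+x')\ge\alpha k^2$;

(ii) $\hat f(b)\ne0$ implies $\operatorname{wt}(b)\ge\alpha k^2$.

*Proof.* We first construct, for every $N\ge1$, a function $f_N:\mathbb F_2^N\to\{-1,0,1\}$ that takes both values $\pm1$ and satisfies (i) and (ii) with the Hamming weight and the bound $N/20$.

Put $r=\lceil N/2\rceil$ and $f^0(x)=(-1)^{x_1}\mathbf 1\{x_j=0\text{ for }j>r\}$. The sums $x+x'$ with $f^0(x)f^0(x')=-1$ form a set $X$ of $2^{r-1}$ non-zero vectors. The support $Y$ of $\widehat{f^0}$ consists of $2^{N-r}$ non-zero vectors. For an invertible matrix $G$, the corresponding sets for $f^0\circ G^{-1}$ are $GX$ and $G^{-\top}Y$.

If $N\le20$, any $G$ works. If $N>20$, choose $G$ uniformly at random. The image of each non-zero vector under $G$ or $G^{-\top}$ is then uniform among non-zero vectors. By the binary entropy bound, at most $2^{0.3N}$ vectors have Hamming weight below $N/20$. The probability of failure is thus at most
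$$
\frac{2\cdot2^{N/2}\cdot2^{0.3N}}{2^N-1}<1.
$$
This gives $f_N$.

Now split $\mathcal R$ into $k^2$ blocks by shape. The block $s=(i,j)$ contains $N_s=4^{i+j}$ rectangles, each of area $1/N_s$. Write $x=(x_s)_s$. Put $f(x)=f_{k^2}(\beta)$ if $f_{N_s}(x_s)=(-1)^{\beta_s}$ for every $s$, and put $f(x)=0$ if some $f_{N_s}(x_s)$ vanishes. Every $\beta$ occurs, so $f$ takes the value $1$.

If $f(x)f(x')=-1$, then $\beta_s\ne\beta'_s$ for at least $k^2/20$ blocks. Each of them contributes at least $1/20$ to $\operatorname{wt}(x+x')$. This proves (i).

For (ii), expand the outer function:
$$
f(x)=\sum_{z\in\mathbb F_2^{k^2}}\widehat{f_{k^2}}(z)\prod_{s:\,z_s=1}f_{N_s}(x_s)\prod_{s:\,z_s=0}|f_{N_s}(x_s)|.
$$
Every non-zero term has $z_s=1$ for at least $k^2/20$ blocks. Every character occurring in that term has weight at least $1/20$ in each of those blocks. ∎

### B.3 Growth of polynomials in complex directions

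A signed sum of the $\psi_R$ has $L^2$ norm at most $k$, but some of its rows can have a much larger norm. We remove those rows and columns by stopping.

**Lemma B.3 (Stopping).** Let $B\subset\mathcal R$ have weight at least $\alpha k^2$, and let $e\in\{\pm1\}^{\mathcal R}$. There is a subset $B'\subset B$ with $\operatorname{wt}(B')\ge\alpha k^2/2$ and $[e\mathbf 1_{B'}]\le41k$.

*Proof.* For $0\le i\le k$, define
$$
Y_i(u)=\sum_{R=I\times J\in B,\ |I|>4^{-i}}e_R\,\psi_R(u,\cdot)\in L^2[0,1].
$$
This is a martingale for the filtration by $4$-adic intervals of length $4^{-i}$, with $Y_0=0$. By orthogonality, its increments have norm at most $\sqrt k$, and $\int\|Y_k(u)\|_2^2\,\mathrm du\le k^2$.

Call a horizontal side $I$ of length $4^{-i}$ *bad* if $\max_{l\le i}\|Y_l\|_2>40k$ on $I$. By Doob's maximal inequality, the bad sides of any one length have total length at most $1/1600=\alpha/4$. Hence the rectangles with a bad horizontal side have weight at most $\alpha k^2/4$.

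Define bad vertical sides symmetrically, again starting from $B$. Let $B'$ consist of the rectangles in $B$ with no bad side. Then $\operatorname{wt}(B')\ge\alpha k^2/2$.

Deleting from $Y_k(u)$ the terms with a bad horizontal side gives the martingale stopped when its norm first exceeds $40k$. The result has norm at most $40k+\sqrt k\le41k$. Deleting next the terms with a bad vertical side is an orthogonal projection in $L^2[0,1]$, which does not increase the norm. This bounds all rows. The bound for columns is symmetric. ∎

Let $P$ have degree at most $n$. By (F1), its restriction to the checkerboard copulas of mesh $4^{-k}$ is a polynomial in the density. We extend this polynomial to the complexified affine hull of those densities. For $\theta\in\mathbb C^{\mathcal R}$, let $\tilde P(\theta)$ be its value at $1+S_\theta$. The next proof inscribes a parabola in $\mathcal C$, in the spirit of the inscribed ellipses of Sarantopoulos (1991).

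**Lemma B.4 (Growth).** Suppose that $\|P\|_{\mathcal C}\le1$. For $\theta,\vartheta\in\mathbb R^{\mathcal R}$ with $[\vartheta]\le1/4$,
$$
|\tilde P(\theta+\mathrm i\vartheta)|\le\exp\big(8n[\vartheta]+16nk^4|\theta|^2\big).
$$

*Proof.* Put $t=2[\vartheta]\le1/2$ and write $S_\vartheta=tS$, with $S=0$ if $t=0$. All row and column integrals of $S^2$ are at most $1/4$. Therefore
$$
Q(u,v)=S(u,v)^2-\int_0^1S(u,y)^2\,\mathrm dy-\int_0^1S(x,v)^2\,\mathrm dx+\int S^2
$$
satisfies $Q\ge S^2-1/2$. Its row and column integrals vanish. For $z\in[-1,1]$,
$$
1+zS+z^2Q\ge\tfrac12+zS+z^2S^2>0,
$$
so the left-hand side is a checkerboard copula density.

Suppose first that $\ell:=4k^2\|\theta\|_\infty\le1$. Then $1+2S_\theta+4t^2Q\ge1-\frac12-2t^2\ge0$, so this is also a checkerboard copula density. The average of the two densities is
$$
1+S_\theta+\frac z2\,S+\frac{z^2+4t^2}2\,Q.
$$
The value of $P$ at this density is a polynomial in $z$ of degree at most $2n$, bounded by $1$ on $[-1,1]$. At $z=2\mathrm it$ the term in $Q$ disappears, and the value is $\tilde P(\theta+\mathrm i\vartheta)$. By (F2), its modulus is at most $e^{4nt}=e^{8n[\vartheta]}$.

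If $\ell>1$, the polynomial $\zeta\mapsto\tilde P(\zeta\theta/\ell+\mathrm i\vartheta)$ is bounded by $e^{8n[\vartheta]}$ on $[-1,1]$, by the first case. Apply (F2) at $\zeta=\ell$, and use $2\ell\le e^{\ell^2}$ and $\ell^2\le16k^4|\theta|^2$. ∎

### B.4 Proof of Proposition 4.1

We weight the code by a Gaussian density and use Poisson summation, as in Banaszczyk (1993). All estimates are for sufficiently large $n$. Put
$$
k=\Big\lfloor\frac{\log_2n}{80}\Big\rfloor,\qquad H=16^k,\qquad\tau=H^2,\qquad\delta=\frac{\alpha k}{336\,n},\qquad N=\#\mathcal R.
$$
Then $H^{20}\le n$, $N\le H$, $k^2\le H$, and $|R|\ge1/H$ for all $R\in\mathcal R$. For $y\in\mathbb C^{\mathcal R}$, define $\theta(y)_R=\delta y_R/|R|$.

Regard the function $f$ of Lemma B.2 as a function on $\mathbb Z^{\mathcal R}$ by reduction modulo $2$. Let $\mathcal Y=\{y\in\mathbb Z^{\mathcal R}:|y|\le H^4\}$. For $y\in\mathcal Y$ we have $\|\theta(y)\|_\infty\le\delta H^5\le k^{-2}$, so $C_{\theta(y)}$ is a copula.

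Let $\Lambda_n^\pm$ give mass $g_\tau(y)/V$ to $C_{\theta(y)}$ for each $y\in\mathcal Y$ with $f(y)=\pm1$, where $V$ is chosen so that $\Lambda_n^+$ has mass one. Since $f(y)=1$ for some $y\in\{0,1\}^{\mathcal R}$,
$$
V\ge(2\pi\tau^2)^{-N/2}e^{-1}\ge H^{-3H}.\tag{9}
$$

Property (iii) was noted in Section B.1. If $f(y)f(y')=-1$, Lemmas B.1 and B.2 give
$$
\|C_{\theta(y)}-C_{\theta(y')}\|_*\ge\frac\delta{576k}\sum_R|R|\,|y_R-y'_R|\ge\frac{\alpha\delta k}{576}\ge c\,\frac{(\log n)^2}n.
$$
This is (ii).

To prove (i), let $P$ have degree at most $n$ and $\|P\|_{\mathcal C}\le1$. Put
$$
q(y)=\tilde P(\theta(y)),\qquad\mathcal I(\xi)=\int_{\mathbb R^{\mathcal R}}q(y)\,g_\tau(y)\,e^{\mathrm i\xi\cdot y}\,\mathrm dy.
$$
The function $qg_\tau$ is a Schwartz function, so Poisson summation gives
$$
\sum_{y\in\mathbb Z^{\mathcal R}}f(y)q(y)g_\tau(y)=\sum_{b\in\{0,1\}^{\mathcal R}}\hat f(b)\sum_{\xi\in\pi b+2\pi\mathbb Z^{\mathcal R}}\mathcal I(\xi).\tag{10}
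$$

*Step 1: one frequency.* Fix $\xi$ in a term with $\hat f(b)\ne0$. Its support $B$ contains that of $b$, so $\operatorname{wt}(B)\ge\alpha k^2$. Choose signs with $e_R\xi_R=|\xi_R|$, and take $B'$ from Lemma B.3. Define
$$
d=e\,(\mathbf 1_{B'}+1/k),\qquad\eta_R=\tau^2|R|\,d_R.
$$
Then $[d]\le42k$ and $\theta(\eta)=\delta\tau^2d$. Hence
$$
[\theta(\eta)]\le\frac{\alpha k^2\tau^2}{8n}\le\frac14.
$$
For real $y$, we also have $16nk^4|\theta(y)|^2\le k^6H^2|y|^2/n\le H^{-15}|y|^2$. Lemma B.4 therefore gives
$$
|q(y)|\le e^{H^{-15}|y|^2},\qquad|q(y+\mathrm i\eta)|\le e^{\alpha k^2\tau^2+H^{-15}|y|^2}.\tag{11}
$$

Since $|d_R|\le2$ and $\sum_R|R|^2\le16/9$, we have $|\eta|^2\le8\tau^4$. The entire extension of $g_\tau$ thus satisfies $|g_\tau(y+\mathrm i\eta)|\le e^{4\tau^2}g_\tau(y)$. Moreover, $|\xi_R|\ge\pi$ on $B'$, so
$$
\xi\cdot\eta\ge\tau^2\Big(\frac{\pi\alpha k^2}2+\frac{\|\xi\|_1}{kH}\Big)\ge\tau^2(\alpha k^2+4)+H^2\|\xi\|_1.
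$$
The integrand of $\mathcal I(\xi)$ is entire and decays rapidly in the real directions. We may therefore replace $y$ by $y+\mathrm i\eta$, which yields
$$
|\mathcal I(\xi)|\le e^{-H^2\|\xi\|_1}\int e^{H^{-15}|y|^2}g_\tau(y)\,\mathrm dy
=e^{-H^2\|\xi\|_1}(1-2H^{-11})^{-N/2}\le2e^{-H^2\|\xi\|_1}.
$$

*Step 2: all frequencies.* We have $|\hat f|\le1$ and $\hat f(0)=0$. So the modulus of (10) is at most
$$
2\sum_{\xi\in\pi\mathbb Z^{\mathcal R}\setminus\{0\}}e^{-H^2\|\xi\|_1}\le2\big\{(1+3e^{-\pi H^2})^N-1\big\}\le e^{-H^2}.
$$

*Step 3: truncation.* By (11) and $H^{-15}\le1/(8\tau^2)$,
$$
|q(y)|\,g_\tau(y)\le2^Ng_{2\tau}(y)\,e^{-|y|^2/(4\tau^2)}.
$$
Comparison with an integral in each coordinate gives $\sum_{y\in\mathbb Z^{\mathcal R}}g_{2\tau}(y)\le2^N$. The terms on the left of (10) with $y\notin\mathcal Y$ thus contribute at most $4^Ne^{-H^4/4}\le e^{-H^2}$.

Combining these bounds with (9) and $H\ge n^{1/20}/16$, we obtain
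$$
\Big|\int P\,\mathrm d(\Lambda_n^+-\Lambda_n^-)\Big|\le2e^{-H^2}H^{3H}\le\frac1n.\qquad∎
$$

### B.5 Proof of Theorem 4.2

Proposition 4.1(i) with $P=1$ shows that $0<\Lambda_n^-(\mathcal C)\le2$. In particular, $\mathcal X$ is not empty.

*Step 1: the axioms.* The maps $K\mapsto K_1$ and $K\mapsto K_2$ preserve the order, so $F_*$ is monotone. For $1<p\le\infty$,
$$
|F_*(K)-F_*(K')|\le\|K_1-K'_1\|_*+\|K_2-K'_2\|_*\le c_p\|K-K'\|_p.
$$
By (2), $\mathsf AF_*$ is also monotone and $L^p$-Lipschitz, and it has the required symmetry. It vanishes at $\Pi$, so $b:=1+\mathsf AF_*(M)\ge1$. Hence $\kappa_*$ is a measure of concordance with the stated regularity.

*Step 2: $\kappa_*$ encodes the distance to $\mathcal X$.* For $C\in\mathcal C$, let $\iota(C)$ be the copula obtained from $\Pi$ by replacing the uniform mass on $B_1$ and $B_2$ with scaled copies of $\mu_C$ and $\mu_{C^{\sigma_1}}$, each of mass $1/64$. The map $\iota$ is affine, and $\iota(C)-\Pi$ vanishes outside the interiors of $B_1$ and $B_2$. By (2),
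$$
\iota(C)_1=C-\Pi,\qquad\iota(C)_2=-(C-\Pi).
$$
Therefore
$$
F_*(\iota(C))=\Psi(C):=\inf_{D\in\mathcal X}\|C-D\|_*\in[0,1].
$$

Both squares lie in the triangle $\{0\le v\le u\le1/2\}$, whose eight images under $\mathcal D_4$ have disjoint interiors. For $\gamma\ne\mathrm{id}$, the copula $\iota(C)^\gamma$ thus equals $\Pi$ on $B_1\cup B_2$, and $F_*(\iota(C)^\gamma)=F_*(\Pi)$. Since $\sum_{\gamma\ne\mathrm{id}}\varepsilon(\gamma)=-1$, we get
$$
\Psi(C)=8b\,\kappa_*(\iota(C))-8\rho(\iota(C))+F_*(\Pi).\tag{12}
$$

*Step 3: $\Psi$ separates the two families.* Let $j\ge j_0$. By definition, $\Psi\circ A_j=0$ on $\operatorname{supp}\Lambda_{2^j}^-$. By Proposition 4.1(iii), $\int(A_j(C)-\Pi)=1/(24j)$ on both supports.

For $C\in\operatorname{supp}\Lambda_{2^j}^+$, the copula $A_j(C)$ is therefore at $\|\cdot\|_*$-distance at least $1/(24j(j+1))$ from the parts of $\mathcal X$ with index other than $j$. By Proposition 4.1(ii), it is at distance at least $cj^22^{-j}$ from the part with index $j$. Hence, for large $j$,
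$$
\int\Psi\circ A_j\,\mathrm d(\Lambda_{2^j}^+-\Lambda_{2^j}^-)\ge c\,j^22^{-j}.\tag{13}
$$

*Step 4: conclusion.* Let $n$ be large, and choose $j$ with $2^{j-1}<n\le2^j$. Let $P$ have degree at most $n$, and put $\eta=\|\kappa_*-P\|_{\mathcal C}$. We may assume $\eta\le1$. The functional
$$
P_j(C)=8b\,P\big(\iota(A_j(C))\big)-8\rho\big(\iota(A_j(C))\big)+F_*(\Pi)
$$
has degree at most $2^j$. By (12), $\|P_j-\Psi\circ A_j\|_{\mathcal C}\le8b\eta$, and so $\|P_j\|_{\mathcal C}\le1+8b$. The two measures $\Lambda_{2^j}^\pm$ have total mass at most $3$. Thus (13) and Proposition 4.1(i) give
$$
c\,j^22^{-j}\le24b\,\eta+(1+8b)\,2^{-j}.
$$
It follows that $\eta\ge c'(\log n)^2/n$ for all $n\ge n_1$, where $n_1$ is an absolute constant. A functional of smaller degree also has degree at most $n_1$, so the bound extends to all $n\ge2$ after decreasing $c'$. ∎
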